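\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}

\title{Sharp Pruning Bounds for Totally Unimodular Set System Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a monopoly-free auction for $k$ disjoint binary solutions of $\bA\bx=\bb$, where $(\bA,\bb)$ is totally unimodular. Adler and Hochbaum proved that its max benchmark $\mu$ and the benchmark $\tilde\mu$ of the pruned auction satisfy $\tilde\mu\le\mu\le(k+1)\tilde\mu$. We replace $k+1$ by the best constant for each $\bA,\bb,k$. This constant is a fractional covering number, and its largest value in rank $r$ is $\min\{k+1,\lceil r/2\rceil\}$. We also extend the two-sided bound to totally unimodular systems with auxiliary variables and an arbitrary integer right-hand side, where $k$ becomes the largest absolute entry of a basic solution. If the right-hand side is $k\bb$ and appending $\bb$ preserves total unimodularity, we obtain a truthful mechanism with optimal frugality ratio for the max benchmark. This closes a gap of $2$ for directed cut auctions. For the min benchmark, we construct $k$-flow auctions whose optimal ratio is larger by a factor $\Omega(k^{1/3})$.
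\end{abstract}

\section{Introduction}\label{sec:intro}

A {\it set system auction} is a procurement in which the customer needs a team of agents. The teams that can do the job are called {\it feasible sets}, and each agent has a private cost for taking part. A mechanism collects bids, chooses a feasible set and decides on payments. It is {\it truthful} if no agent can gain by bidding anything other than her cost.

Truthful mechanisms pay more than the winners' costs. The {\it frugality ratio} \cite{at,tal} measures this by the worst-case ratio of the payment to a benchmark. The two usual benchmarks come from the equilibria of the first price auction. The min benchmark $\nu$ of \cite{kkt} is the price of the cheapest equilibrium, and the max benchmark $\mu$ of \cite{egg} is the price of the most expensive one. In \cite{egg} it is shown that $\mu/\nu$ is at most $2$ for paths and at most the number of agents in general. The effect on $\nu$ of deleting agents is studied in \cite{ck}.

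The papers \cite{cegp} and \cite{ksm} treat the {\it $k$-flow auction}, in which the customer buys $k$ arc-disjoint $s$--$t$ paths. Their mechanism first {\it prunes} the network to a cheapest $(k+1)$-flow and then scales the remaining bids by an eigenvector. Its analysis depends on comparing $\mu$ with the max benchmark $\tilde\mu$ of the pruned auction. By \cite{cegp}, the optimal frugality ratio with respect to $\mu$ is $\alpha/k$ for a certain eigenvalue $\alpha$. With respect to $\nu$, it is only known to lie between $\alpha/k$ and $(k+1)\alpha/k$. For the auction of an $s$--$t$ cut, \cite{ksm} reduces to a cheapest double cut and bounds the resulting benchmark by $2\mu$, which gives a mechanism within a factor $2$ of optimal.

Adler and Hochbaum \cite{ah} replace the network by a system $\bA\bx=k\bb$, $\zero\le\bx\le\one$, with $(\bA,\bb)$ totally unimodular. Writing $\phi(k)$ for the minimum cost, they prove that $\mu=k[\phi(k+1)-\phi(k)]$ and that
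\begin{equation}\label{eq:ah}
\tilde\mu\le\mu\le(k+1)\tilde\mu .
\end{equation}
We determine the constant in (\ref{eq:ah}) for each matrix, remove the restriction on the right-hand side, and apply the results to truthful mechanisms.

\subsection{Contributions}

We describe feasible sets by a system $\bA\bx+\bB\bu=\bd$, $\zero\le\bx\le\one$, $\bu\ge\zero$. The columns of $\bA$ are the agents, and the auxiliary variables $\bu$ have no cost. All auctions are assumed monopoly-free. We use three classes, each contained in the one before it.
\begin{itemize}
\item In a {\it totally unimodular auction}, $(\bA,\bB)$ is totally unimodular and $\bd$ is integer. Assignment and transportation auctions are examples.
\item In a {\it unit auction}, $\bd=k\bb$ for a positive integer $k$, and $(\bA,\bB,\bb)$ is totally unimodular. Directed cut auctions are examples.
\item A {\it standard auction} is a unit auction without auxiliary variables. This is the class studied in \cite{ah}.
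\end{itemize}

For each standard auction, we show that the best constant in the upper bound of (\ref{eq:ah}) is a fractional covering number $\rho$ (Theorem \ref{th:exact}). The value $k+1$ corresponds to one particular cover. The maximum of $\rho$ over matrices of rank $r$ is exactly $\min\{k+1,\lceil r/2\rceil\}$. Moreover, if agents are deleted without creating a monopoly, and $p$ of them belong to a given cheapest solution, then $\mu$ drops by a factor of at most $p+1$ (Theorem \ref{th:rank}). We also determine the worst case of $\mu/\nu$ for each standard auction. It is always an integer (Theorem \ref{th:min}).

For every totally unimodular auction we prove
\[
\tilde\mu\le\mu\le(k+1)\tilde\mu-k\phi(k),
\]
where $k$ is the largest absolute entry of a basic solution, and pruning keeps the support of a possibly fractional optimum (Proposition \ref{pr:order} and Theorem \ref{th:general}). For standard auctions the term $-k\phi(k)$ can be extracted from the proof in \cite{ah}. What is new is the scope of the inequalities, and the fact that together with $\phi(k)\le\tilde\mu$ they describe all possible values of the three quantities.

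For unit auctions, we show that the scheme of \cite{cegp,ksm} has the optimal frugality ratio with respect to $\mu$, even among randomized mechanisms (Theorem \ref{th:mech}). In particular, it is exactly optimal for directed cuts. Finally, we show that $\alpha/k$ is not the optimal ratio with respect to $\nu$, even up to a constant. On a family of $k$-flow auctions, every truthful mechanism has ratio $\Omega(k^{1/3})\,\alpha/k$ (Theorem \ref{th:sep}). The gap between $k^{1/3}$ and $k+1$ remains open.

\subsection{Notation and Preliminaries}

Matrices and vectors are set in boldface. The set of agents is $N=\{1,\ldots,n\}$, and their costs form a row vector $\bc\ge\zero$. For $T\subseteq N$, we write $\one_T$ for its incidence vector, $\bA_T$ for the corresponding columns of $\bA$, and $c(T)$ for $\sum_{j\in T}c_j$. ``Minimal'' always refers to inclusion.

We use two classical facts about a totally unimodular matrix. First, the polyhedra that it defines with integer right-hand sides and bounds have integer vertices \cite{sch}. Second, every vector $\bv$ in its row space or its null space has a {\it conformal decomposition} \cite{roc}. That is, $\bv$ is a positive combination of $\{0,\pm1\}$ vectors of minimal nonempty support in the same space, and each nonzero entry of these vectors has the sign of the corresponding entry of $\bv$.

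\section{First Price Set System Auction Problem}\label{sec:first}

Let $\bA,\bB,\bd$ be real. A set $T\subseteq N$ is {\it feasible} if the system
\begin{equation}\label{eq:system}
\bA\bx+\bB\bu=\bd,\qquad \zero\le\bx\le\one_T,\qquad \bu\ge\zero
\end{equation}
has a solution. A set $K\subseteq N$ is {\it monopoly-free} if $K\setminus\{j\}$ is feasible for all $j\in N$. We assume throughout that $N$ is monopoly-free, that the empty set is infeasible, and that $\bx$ is binary at every vertex of (\ref{eq:system}). The last assumption holds in totally unimodular auctions. In fact every set system has such a description, namely $\bx=\sum_T u_T\one_T$, $\sum_Tu_T=1$, with $T$ ranging over the feasible sets.

Fix a number $k>0$ and put $\bb=\bd/k$. For $K\subseteq N$ and $\lambda\ge0$, consider
\[
\begin{array}{lrl}
\cP_K(\lambda):\quad \phi_K(\lambda)=&\min&\bc\bx\\
&\mbox{subject to}&\bA\bx+\bB\bu=\lambda\bb,\;\;\zero\le\bx\le\one_K,\;\;\bu\ge\zero .
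\end{array}
\]
We call $K$ {\it $\lambda$-feasible} if this problem is feasible. We omit the subscript when $K=N$, and write $\phi^{\bz}$ when $\bz$ replaces $\bc$. Thus $\phi(k)$ is the cost of a cheapest feasible set.

The $k$-flow auction is standard, with $\bA$ the node-arc incidence matrix. The {\it directed cut auction} is described by
\[
x_e-\sigma_e-\pi_w+\pi_v=0\ \mbox{ for each arc } e=(v,w),\qquad \pi_t-\pi_s=\lambda,
\]
where $\sigma_e\ge0$ and each $\pi_v$ is a difference of two nonnegative variables. A set of arcs is $\lambda$-feasible exactly when it contains at least $\lambda$ arcs of every $s$--$t$ path. The matrix $(\bA,\bB,\bb)$ consists of a transposed incidence matrix, its negative, and signed unit columns. So this is a unit auction with $k=1$, and $\cP(2)$ finds a cheapest double cut.

Let $\Pi$ be the polyhedron of all $(\bx,\bu,\lambda)$ such that $\lambda\ge0$ and $(\bx,\bu)$ is feasible for $\cP(\lambda)$. We call $k$ {\it admissible} if no vertex of $\Pi$ has $k<\lambda<k+1$. The values of $\lambda/k$ at the vertices do not depend on $k$, so every sufficiently large $k$ is admissible. Total unimodularity supplies an explicit value.

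A {\it basic solution} is a solution of $(\bA,\bB)\bv=\bd$, without sign restrictions, whose support indexes linearly independent columns. The {\it order} of the auction is the largest absolute entry of any basic solution. In a transportation auction, for example, the order is at most the total supply.

\medskip
\begin{proposition}\label{pr:order}
The order of a totally unimodular auction is an admissible positive integer. The order of a unit auction with $\bd=k\bb$ is $k$.
\end{proposition}
\medskip

\begin{proof}
By Cramer's rule, basic solutions are integer, and in a unit auction their entries lie in $\{0,\pm k\}$. They are nonzero because $\bd\ne\zero$. It remains to prove admissibility.

Let $k$ be the order, and let $(\bx,\bu,\lambda)$ be a vertex of $\Pi$ with $\lambda>k$. Let $F$ be the set of columns of $(\bA,\bB)$ whose variables are not at a bound. These columns and $\bd$ are linearly independent, since a dependence would allow the vertex to be moved in two opposite directions. Extend $F$, by further columns, to a basis $G$ of the column space of $(\bA,\bB)$. The coordinates of $\bd$ in this basis form a basic solution $\bv$, and $v_i\ne0$ for some $i\in G\setminus F$.

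Now take the $i$th coordinate, in the basis $G$, of $\bA\bx+\bB\bu=(\lambda/k)\bd$. The columns in $F$ contribute zero. Every other column has integer coordinates and an integer variable. Hence $(\lambda/k)v_i$ is an integer, and so $\lambda/k\ge1+1/|v_i|\ge1+1/k$.
\end{proof}

\medskip
From here on $k$ is admissible, and in a unit auction it is the given integer. The next two propositions extend the parametric arguments of \cite{ah}.

\medskip
\begin{proposition}\label{pr:affine}
A set $K$ is monopoly-free if and only if it is $(k+1)$-feasible. In that case $\phi_K$ is affine on $[k,k+1]$ for every cost vector.
\end{proposition}
\medskip

\begin{proof}
Multiplying a solution of $\cP_K(k+1)$ by $k/(k+1)$ gives a solution of $\cP_K(k)$ with all $x_j<1$. A vertex that minimizes $x_j$ then has $x_j=0$. So $K$ is monopoly-free.

Conversely, let $K$ be monopoly-free. Averaging solutions that omit the individual agents gives a solution of $\cP_K(k)$ with all $x_j<1$. By scaling it up, we see that $K$ is $\lambda$-feasible for some $\lambda\in(k,k+1)$.

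Intersect the face of $\Pi$ on which $\bx$ vanishes outside $K$ with the slab $k\le\lambda\le k+1$. By admissibility, each vertex of the intersection has $\lambda=k$ or $\lambda=k+1$. Its recession directions change only $\bu$. Therefore $K$ is $(k+1)$-feasible, and on $[k,k+1]$ the function $\phi_K$ is at least its chord. Convexity gives the reverse inequality.
\end{proof}

\medskip
\begin{proposition}\label{pr:dual}
Let $K$ be monopoly-free. There is a row vector $\by$ with $\by\bB\le\zero$ such that, with $w_j=\max\{0,\by\bA_j-c_j\}$,
\[
\phi_K(\lambda)=\lambda\by\bb-w(K)\qquad(k\le\lambda\le k+1).
\]
Every optimal solution of $\cP_K(\lambda)$ in this range satisfies, for all $j\in K$,
\begin{equation}\label{eq:cs}
x_j>0\ \Rightarrow\ \by\bA_j\ge c_j,\qquad\quad x_j<1\ \Rightarrow\ \by\bA_j\le c_j .
\end{equation}
\end{proposition}

\begin{proof}
Take an optimal dual solution $(\by,\bw)$ at $\lambda=k+\frac12$. Its objective value is an affine function of $\lambda$ that never exceeds $\phi_K$ and equals it at the midpoint of $[k,k+1]$. By Proposition \ref{pr:affine}, the two functions agree on the whole interval. Complementary slackness gives (\ref{eq:cs}).
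\end{proof}

\section{Benchmark Problems}\label{sec:bench}

Let $S$ be a cheapest feasible set. An {\it equilibrium} is a vector $\bz$ of bids such that
\begin{align}
&z_j\ge c_j\mbox{ for }j\in S,\quad z_j=c_j\mbox{ for }j\notin S,\label{eq:b1}\\
&z(S)\le z(T)\mbox{ for every feasible }T,\label{eq:b2}\\
&\mbox{every agent is omitted by some feasible $T$ with }z(T)=z(S).\label{eq:b3}
\end{align}
The benchmarks $\mu$ and $\nu$ are the maximum and the minimum of $z(S)$ over all equilibria. If $S'$ is another cheapest set, then (\ref{eq:b2}) forces $z_j=c_j$ on $S\setminus S'$, so the choice of $S$ does not matter.

For monopoly-free $K$, we write $\mu_K$ and $\nu_K$ for the benchmarks of the auction restricted to $K$. Restriction passes to a face of $\Pi$, so it preserves our assumptions.

The ``only if'' part of the next proposition is a form of a theorem proved for flows in \cite{gc} and for standard auctions in \cite{ah}.

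\medskip
\begin{proposition}\label{pr:third}
Suppose that $\bz$ satisfies {\rm(\ref{eq:b1})} and {\rm(\ref{eq:b2})}. Then it satisfies {\rm(\ref{eq:b3})} if and only if $\phi^{\bz}(k+1)=\frac{k+1}{k}z(S)$.
\end{proposition}
\medskip

\begin{proof}
We have $z(S)=\phi^{\bz}(k)$. Scaling a solution down shows that $\phi^{\bz}(\lambda)\ge\frac\lambda kz(S)$ for $\lambda\in[k,k+1]$. If (\ref{eq:b3}) holds, averaging gives a $\bz$-optimal solution of $\cP(k)$ with all $x_j<1$. Scaling it up gives equality for some $\lambda>k$. Since $\phi^{\bz}$ is affine on $[k,k+1]$, equality also holds at $k+1$.

Conversely, if equality holds at $k+1$, scaling down gives a $\bz$-optimal solution of $\cP(k)$ with all $x_j<1$. For each $j$, the optimal face then has a vertex with $x_j=0$.
\end{proof}

\subsection{The Max Benchmark Problem}

We first extend the formula of \cite{ah} for $\mu$.

\medskip
\begin{theorem}\label{th:formula}
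For every admissible $k$,
\[
\frac{k}{k+1}\,\phi(k+1)\le\nu\le\mu=k[\phi(k+1)-\phi(k)].
\]
\end{theorem}

\begin{proof}
Let $\bz$ be an equilibrium. The entries of $\bz-\bc$ are nonnegative and sum to $z(S)-\phi(k)$. Hence
\[
\phi(k+1)\le\phi^{\bz}(k+1)\le\phi(k+1)+z(S)-\phi(k).
\]
Substituting $\phi^{\bz}(k+1)=\frac{k+1}{k}z(S)$ gives
\[
\frac{k}{k+1}\,\phi(k+1)\le z(S)\le k[\phi(k+1)-\phi(k)].
\]

To attain the upper bound, take $\by,\bw$ from Proposition \ref{pr:dual} and put $\bz=\bc+\bw$. Since $\by\bA\le\bz$ and $\by\bB\le\zero$, for $\lambda\in[k,k+1]$ we have
\[
\lambda\by\bb\le\phi^{\bz}(\lambda)\le\phi(\lambda)+w(N)=\lambda\by\bb .
\]
Consequently,
\[
k\by\bb=\phi^{\bz}(k)\le z(S)=\phi(k)+w(S)\le\phi(k)+w(N)=k\by\bb .
\]
Equality throughout gives (\ref{eq:b1}) and (\ref{eq:b2}), and Proposition \ref{pr:third} gives (\ref{eq:b3}). The price of this equilibrium is $k\by\bb=k[\phi(k+1)-\phi(k)]$.
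\end{proof}

\medskip
A {\it pruned set} $J$ is a set that is minimal among the supports of optimal vectors $\bx$ of $\cP(k+1)$. It is monopoly-free by Proposition \ref{pr:affine}, and we put $\tilde\mu=\mu_J$. In a unit auction $\cP(k+1)$ has integer vertices, so $J$ is a cheapest minimal $(k+1)$-feasible set. For standard auctions this is the pruning of \cite{ah}.

\medskip
\begin{theorem}\label{th:general}
Let $k$ be admissible, for example the order of a totally unimodular auction. Then $\mu\le(k+1)\nu_K-k\phi(k)$ for every monopoly-free $K$, and
\begin{equation}\label{eq:main}
\phi(k)\le\tilde\mu\le\mu\le(k+1)\tilde\mu-k\phi(k).
\end{equation}
For each positive integer $k$, every nonnegative triple $(\phi(k),\tilde\mu,\mu)$ that satisfies {\rm(\ref{eq:main})} occurs in a $k$-flow auction.
\end{theorem}
\medskip

\begin{proof}
By Theorem \ref{th:formula}, applied to $N$ and to $K$,
\[
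\mu+k\phi(k)=k\phi(k+1)\le k\phi_K(k+1)\le(k+1)\nu_K .
\]
Taking $K=J$ gives the last inequality of (\ref{eq:main}). Next, $\phi(k)\le\phi_J(k)\le\tilde\mu$. Since $\phi_J(k+1)=\phi(k+1)$, we also have $\mu-\tilde\mu=k[\phi_J(k)-\phi(k)]\ge0$.

For the final claim we use the Braess graph $L_k$ of \cite{rou}. It consists of the paths $s\to p_i\to q_i\to t$ for $1\le i\le k$, and the {\it rungs} $p_i\to q_{i+1}$ for $0\le i\le k$, where $p_0=s$ and $q_{k+1}=t$. Its only $(k+1)$-flow consists of $k+1$ internally disjoint paths, each containing one rung.

Let $0\le a\le a'\le a''$. Give cost $a$ to each arc $p_i\to q_i$, cost $a''$ to one rung, cost $a'$ to the other rungs, and cost $0$ to the remaining arcs. Then
\[
\phi(k)=ka,\qquad\tilde\mu=ka'',\qquad\mu=ka''+k^2(a'-a).
\]
As $a'$ runs from $a$ to $a''$, the value $\mu$ covers the interval allowed by (\ref{eq:main}).
\end{proof}

\medskip
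Outside the class of unit auctions, one cannot insist on pruning to a minimal monopoly-free set. Let $k\ge2$, and take sources $p,p'$ with supplies $k,1$ and sinks $q,q'$ with demands $k,1$. Join them by $k+1$ copies of $pq$ and single arcs $pq'$, $p'q$, $p'q'$. Let $pq'$ cost $1$ and the other arcs cost $0$. The order is $k$, $\phi(k)=0$ and $\phi(k+1)=1/k$, so $\mu=1$. Every minimal monopoly-free set $K$ is obtained by deleting one copy of $pq$. It has $\phi_K(k)=0$ and $\phi_K(k+1)=1$, so $\mu_K=k$.

\medskip
We now determine the constant in (\ref{eq:ah}). For the rest of this section the auction is standard. For a positive integer $\lambda$, a {\it $\lambda$-solution} is a set $T$ with $\bA\one_T=\lambda\bb$. A pruned set $J$ is a minimal $(k+1)$-solution. The $k$-solutions inside it are the complements of the $1$-solutions inside it, so Theorem \ref{th:formula} gives
\begin{equation}\label{eq:longest}
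\tilde\mu=k\max\{c(U):U\subseteq J\mbox{ is a $1$-solution}\}.
\end{equation}

A set $D\subseteq W$ is a {\it section} of $W$ if there is a $\by$ with $\by\bb=1$ such that $\by\bA_j=1$ on $D$ and $\by\bA_j=0$ on $W\setminus D$. A section meets each $\lambda$-solution inside $W$ in exactly $\lambda$ elements. If $W$ is a union of $s$--$t$ paths in a network, its sections are the $s$--$t$ cuts that no arc of $W$ crosses backwards.

\medskip
\begin{proposition}\label{pr:sections}
Let $W$ be a nonempty union of solutions, and let $\by\bA_W\ge\zero$. Then there are weights $\theta_D\ge0$ on the sections of $W$ such that $\sum_D\theta_D=\by\bb$ and $\by\bA_j=\sum_{D\ni j}\theta_D$ for all $j\in W$.
\end{proposition}
\medskip

\begin{proof}
A $\lambda$-solution $T\subseteq W$ gives $\lambda\by\bb=\by\bA\one_T\ge0$. Hence the terms $\by^i(\bA_W,\bb)$ of a conformal decomposition of $\by(\bA_W,\bb)$ are binary. A term with $\by^i\bb=0$ would vanish on every solution inside $W$, and would therefore be zero. So every term defines a section.
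\end{proof}

\medskip
Let $S$ be a $k$-solution and $J$ a minimal $(k+1)$-solution. A $1$-solution $U\subseteq J$ and a section $D$ of $S\cup J$ have exactly one common element. We say that $U$ {\it covers} $D$ if this element is not in $S$. Define the fractional covering number
\[
\begin{array}{lrl}
\rho(S,J)=&\min&\sum_U f_U\\[1mm]
&\mbox{subject to}&\sum_{U\,\mathrm{covers}\,D}f_U\ge1\ \mbox{ for every section $D$ of }S\cup J,\\[1mm]
&&f_U\ge0\ \mbox{ for every $1$-solution }U\subseteq J .
\end{array}
\]
By the decomposition theorem of \cite{bt}, $J$ can be partitioned into $k+1$ sets that are $1$-solutions. Together they cover every section, because $|D\cap J|>|D\cap S|$. Thus $\rho(S,J)\le k+1$. Let $\rho$ be the maximum of $\rho(S,J)$ over all such pairs. It depends only on $\bA$, $\bb$ and $k$.

\medskip
\begin{theorem}\label{th:exact}
In a standard auction, every cost vector and every pruned set satisfy
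\[
\tilde\mu\le\mu\le\rho\,\tilde\mu .
\]
For each $\bA,\bb,k$, no constant smaller than $\rho$ has this property.
\end{theorem}
\medskip

\begin{proof}
The first inequality is part of Theorem \ref{th:general}.

(a) Let $S$ be a cheapest $k$-solution and $J$ a pruned set. Take $\by$ from Proposition \ref{pr:dual}, so that $\mu=k\by\bb$. Applying (\ref{eq:cs}) to $\one_S$ and to $\one_J$ gives $\by\bA_j\ge c_j\ge0$ on $S\cup J$, and $\by\bA_j=c_j$ on $J\setminus S$. Let $\theta_D$ be the weights of Proposition \ref{pr:sections} for $W=S\cup J$. By (\ref{eq:longest}), every $1$-solution $U\subseteq J$ satisfies
\[
\sum_{D:\,U\,\mathrm{covers}\,D}\theta_D=c(U\setminus S)\le\tilde\mu/k .
\]
For an optimal cover $f$ we obtain
\[
\frac\mu k=\sum_D\theta_D\le\sum_Uf_U\sum_{D:\,U\,\mathrm{covers}\,D}\theta_D\le\rho(S,J)\,\frac{\tilde\mu}k .
\]
This proves the upper bound. Since $\mu>0$ for positive costs, it also shows that $\rho>0$.

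(b) Choose $S,J$ with $\rho(S,J)=\rho$. By linear programming duality there are weights $\theta_D\ge0$, of total $\rho$, such that the sections covered by any one $U$ have total weight at most $1$. Let $\by^D$ be a vector that defines the section $D$, and put $\by=\sum_D\theta_D\by^D$. Then $\by\bb=\rho$, and $\by\bA_j\ge0$ on $S\cup J$. Define
\[
c_j=0\ \mbox{ for }j\in S\cap J,\qquad c_j=\max\{0,\by\bA_j\}\ \mbox{ otherwise}.
\]
Both $\one_S$ and $\one_J$ satisfy the complementary slackness conditions (\ref{eq:cs}) with this $\by$. They are therefore optimal for $\cP(k)$ and $\cP(k+1)$, and $J$ is a pruned set. Hence
\[
\mu=k[c(J)-c(S)]=k\,\by\bA(\one_J-\one_S)=k\rho .
\]
For a $1$-solution $U\subseteq J$, the cost $c(U)$ is the total weight of the sections that $U$ covers. So $\tilde\mu\le k$ by (\ref{eq:longest}).
\end{proof}

\medskip
Ties play no part in this result. Adding $\epsilon>0$ to all costs outside $J$ in part (b) makes $J$ the only pruned set, and $\mu/\tilde\mu$ tends to $\rho$ as $\epsilon\to0$.

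The next theorem gives explicit bounds, which apply to any deletion of agents that leaves no monopoly. They parallel two bounds on Braess's paradox in selfish routing: half the number of nodes \cite{rou}, and one more than the number of deleted arcs \cite{lrtw}.

\medskip
\begin{theorem}\label{th:rank}
In a standard auction, let $r$ be the rank of $\bA$ and let $S$ be a cheapest $k$-solution. For every monopoly-free $K$,
\[
\mu\le\min\{k+1,\ \lceil r/2\rceil,\ |S\setminus K|+1\}\;\mu_K .
\]
In particular $\rho\le\min\{k+1,\lceil r/2\rceil\}$. For all $k,r\ge1$, some $k$-flow auction of rank $r$ attains this bound on $\rho$.
\end{theorem}
\medskip

\begin{proof}
The factor $k+1$ follows from Theorem \ref{th:general}. Let $T$ be a cheapest $(k+1)$-solution inside $K$, and take $\by$ from Proposition \ref{pr:dual} for $K$. Then
\begin{equation}\label{eq:yK}
\mu_K=k\by\bb,\qquad\by\bA_j\ge c_j\ \mbox{ on }T,\qquad\by\bA_j\le c_j\ \mbox{ on }K\setminus T .
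\end{equation}
Take a conformal decomposition $\by(\bA,\bb)=\sum_i\theta_i\by^i(\bA,\bb)$. Each term is nonnegative on $T$ and has $\by^i\bb\in\{0,1\}$. The terms with $\by^i\bb=0$ vanish on $T$, and discarding them does not increase any $\max\{0,\by\bA_j\}$. Since $\bc\ge\zero$, this preserves (\ref{eq:yK}). We may thus assume that $\by^i\bb=1$ for all $i$. Then $\sum_i\theta_i=\by\bb$, and $\by\bA_j\le\by\bb$ for all $j\in N$.

The vector $(\one_T-\one_S,-1)$ lies in the null space of $(\bA,\bb)$. One term of its conformal decomposition has the form $(\one_X-\one_Y,-1)$, with $X\subseteq T\setminus S$ and $Y\subseteq S\setminus T$. Because this term has minimal support, the columns in $X\cup Y$ are independent, and so $|X|+|Y|\le r$. The set $(S\setminus Y)\cup X$ is a $(k+1)$-solution, so $\mu/k\le c(X)-c(Y)$.

By (\ref{eq:yK}) and $\bA(\one_X-\one_Y)=\bb$,
\[
c(X)-c(Y)\le\by\bA\one_X-\by\bA\one_{Y\cap K}=\by\bb+\by\bA\one_{Y\setminus K}\le(1+|S\setminus K|)\,\by\bb .
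\]
Also, the integer $\by^i\bA\one_X=1+\by^i\bA\one_Y$ is at most $|X|$ and at most $1+|Y|$. It is therefore at most $\lceil r/2\rceil$. Summing over $i$ gives $c(X)\le\by\bA\one_X\le\lceil r/2\rceil\by\bb$. This proves the inequality.

For tightness, let $h=\min\{k+1,\lceil r/2\rceil\}-1$. The Braess graph $L_h$ has rank $2h+1\le r$. Give its rungs cost $1$ and its other arcs cost $0$. Add $k-h$ arcs from $s$ to $t$ of cost $0$, and subdivide an arc, keeping its total cost, until the rank is $r$. Then $\mu=k(h+1)$ and $\tilde\mu=k$.
\end{proof}

\subsection{The Min Benchmark Problem}

Theorem \ref{th:general} with $K=N$ gives $\mu\le(k+1)\nu$. For standard auctions, this constant can also be determined exactly.

An {\it augmentation} of a $k$-solution $S$ is a minimal set $X\subseteq N\setminus S$ for which $S\cup X$ is $(k+1)$-feasible. Every $(k+1)$-solution inside $S\cup X$ then contains $X$, so $S\cup X$ is a union of solutions. Let $\beta$ be the maximum of $|D\cap X|$ over all $k$-solutions $S$, augmentations $X$ of $S$, and sections $D$ of $S\cup X$. Note that $\beta\le k+1$.

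\medskip
\begin{theorem}\label{th:min}
In a standard auction, $\beta$ is the least constant such that $\mu\le\beta\nu$ for all cost vectors.
\end{theorem}
\medskip

\begin{proof}
(a) Let $S$ be a cheapest $k$-solution, and let $\bz$ be an equilibrium with $z(S)=\nu$. By Proposition \ref{pr:third}, $\phi^{\bz}(\lambda)=\lambda\nu/k$ on $[k,k+1]$. So Proposition \ref{pr:dual}, applied to the costs $\bz$, gives a $\by$ with $\by\bb=\nu/k$ and $\bw=\zero$. Let $T$ be a $\bz$-cheapest $(k+1)$-solution. By (\ref{eq:cs}), $\by\bA_j=z_j$ on $S\cup T$. Choose an augmentation $X\subseteq T\setminus S$, and apply Proposition \ref{pr:sections} to $S\cup X$. Then
\[
\mu/k=\phi(k+1)-\phi(k)\le c(X)=z(X)=\sum_D\theta_D|D\cap X|\le\beta\nu/k .
\]

(b) Let $S,X,D$ attain $\beta$, and put $W=S\cup X$. Let the costs be $1$ on $D\cap X$, $0$ on the rest of $W$, and $k+1$ outside $W$. Then $\phi(k)=0$ and $\phi(k+1)=\beta$, so $\mu=k\beta$.

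Obtain $\bz$ from $\bc$ by raising the entries in $D\cap S$ to $1$. A $\lambda$-solution has $\bz$-cost $\lambda$ if it lies in $W$, and at least $k+1$ otherwise. Hence $z(S)=\phi^{\bz}(k)=k$ and $\phi^{\bz}(k+1)=k+1$. By Proposition \ref{pr:third}, $\bz$ is an equilibrium, and so $\nu\le k$.
\end{proof}

\section{Truthful Set System Auction Problem}\label{sec:truthful}

In this section the auction is a unit auction. A mechanism may be randomized, but it must always select a feasible set. We call it truthful if, whatever the other bids are, bidding her cost maximizes an agent's expected profit and makes it nonnegative. In particular, expected payments are nonnegative. The {\it $\mu$-frugality ratio} is the least $R$ such that the expected total payment is at most $R\mu$ for all costs. The {\it $\nu$-frugality ratio} is defined in the same way.

We need one consequence of truthfulness. Fix all bids but one. Let $a(\tau)$ be the remaining agent's probability of winning, and $V(\tau)$ her expected profit, when her cost and bid are $\tau$. Truthfulness gives $V(\tau-\delta)\ge V(\tau)+\delta a(\tau)$ for $0<\delta\le\tau$. Hence, for every positive integer $Q$, her expected payment at bid $0$ is
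\begin{equation}\label{eq:pay}
V(0)\ge\delta\sum_{q=1}^Qa(q\delta).
\end{equation}

Let $J$ be a minimal $(k+1)$-feasible set. Following \cite{cegp}, define the {\it dependency graph} $H_J$ on $J$ by writing $i\sim j$ when $J\setminus\{i,j\}$ is infeasible. Let $\alpha$ be the largest adjacency eigenvalue of any of the graphs $H_J$. The next proposition, known for flows \cite{cegp,ksm}, shows that the auction on $J$ is the vertex cover auction of $H_J$.

\medskip
\begin{proposition}\label{pr:stable}
In a unit auction, let $J$ be a minimal $(k+1)$-feasible set and let $U\subseteq J$. Then $J\setminus U$ is feasible if and only if $U$ is stable in $H_J$. Consequently, $\mu_J=k\max\{c(U):U\mbox{ stable in }H_J\}$.
\end{proposition}
\medskip

\begin{proof}
We begin with a form of the max-flow min-cut theorem for regular matroids \cite{min}. Let $\mathcal C$ consist of the sets $\{j:\by\bA_j=1\}$, where $\by\bA$ has entries in $\{0,\pm1\}$, $\by\bB\le\zero$ and $\by\bb=1$. Let $\bv\ge\zero$ and $\lambda\ge0$. By Farkas' lemma, the system $\bA\bx+\bB\bu=\lambda\bb$, $\zero\le\bx\le\bv$, $\bu\ge\zero$ is solvable if and only if
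\[
\lambda\by\bb\le\sum_jv_j\max\{0,\by\bA_j\}\quad\mbox{whenever }\by\bB\le\zero .
\]
Both sides are additive along a conformal decomposition of $\by(\bA,\bB,\bb)$, and terms with $\by^i\bb\le0$ satisfy the inequality automatically. So the system is solvable if and only if $v(C)\ge\lambda$ for all $C\in\mathcal C$.

In particular, $|C\cap J|\ge k+1$ for all $C\in\mathcal C$. When equality holds, $C\cap J$ is a clique of $H_J$. Let $U$ be stable, let $\epsilon=1/n$, and put $\bv=\one_J-\epsilon\one_U$. If $|C\cap J|=k+1$, then $v(C)\ge k+1-\epsilon$. Otherwise $v(C)\ge k+2-\epsilon n=k+1$.

For the cost vector $\one_U$, it follows that $\phi_J(k+1-\epsilon)\le(1-\epsilon)|U|$. Integrality and the minimality of $J$ give $\phi_J(k+1)=|U|$. Since $\phi_J$ is affine on $[k,k+1]$, we conclude that $\phi_J(k)=0$. This says that $J\setminus U$ is feasible. The converse follows from the definition of $H_J$, and the formula for $\mu_J$ follows from Theorem \ref{th:formula}.
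\end{proof}

\medskip
We can now apply the scheme of \cite{cegp,ksm}. For each $J$, fix positive weights $\omega_j$ that form a Perron eigenvector on each component of $H_J$. Then $\sum_{i\sim j}\omega_i\le\alpha\omega_j$ for all $j\in J$. Given bids $\bc$, the mechanism proceeds as follows.
\begin{enumerate}
\item Choose a cheapest minimal $(k+1)$-feasible set $J$.
\item Choose a stable set $U$ of $H_J$ that maximizes $\sum_{j\in U}c_j/\omega_j$.
\item Buy $J\setminus U$, and pay each winner the supremum of her winning bids.
\end{enumerate}
Ties are broken by fixed lexicographic orders. Both choices are linear programs: the first is $\cP(k+1)$, and the second is $\cP_J(k)$ with costs $c_j/\omega_j$.

\medskip
\begin{theorem}\label{th:mech}
In every unit auction, this mechanism is truthful and has $\mu$-frugality ratio $\alpha/k$. No truthful mechanism, deterministic or randomized, has a smaller $\mu$-frugality ratio.
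\end{theorem}
\medskip

\begin{proof}
(a) If a winner lowers her bid, neither $J$ nor $U$ changes. So the selection rule is monotone, and threshold payments make it truthful. It also follows that all winning bids of an agent $i$ produce the same $J$ and $U$. Adding $i$ to $U$ and removing her neighbors gives a stable set, so her winning bids are at most $\omega_i\sum_{j\in U,\,j\sim i}c_j/\omega_j$. By Proposition \ref{pr:stable} and Theorem \ref{th:general}, the total payment is at most
\[
\sum_{j\in U}\frac{c_j}{\omega_j}\sum_{i\sim j}\omega_i\le\alpha\,c(U)\le\frac\alpha k\,\tilde\mu\le\frac\alpha k\,\mu .
\]

(b) We use a discrete version of the argument by Young's inequality in \cite{cegp}. Let a truthful mechanism have finite ratio $R$. Choose $J$ and a component $H$ of $H_J$ with eigenvalue $\alpha$. Normalize its Perron vector so that $\sum_{i\in H}\omega_i^2=1$. Then the sum of $\omega_i\omega_j$ over the edges of $H$ is $\alpha/2$.

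Fix a positive integer $Q$. In all the profiles below, agents outside $J$ bid a large number $L$, and agents of $J$ that are not mentioned bid $0$. Each profile has $\mu\le k\phi(k+1)\le k\,c(J)$. For $i\in H$ and $1\le p\le Q$, let $P(i,p)$ be the expected total payment when $i$ bids $p\omega_i$. Thus $P(i,p)\le Rkp\omega_i$.

For $i\sim j$ and $1\le p,q\le Q$, consider the profile in which $i$ bids $p\omega_i$ and $j$ bids $q\omega_j$. Its expected payment is bounded independently of $L$. So an agent outside $J$ is selected with probability at most $\eta$, where $\eta\to0$ as $L\to\infty$. Otherwise $i$ or $j$ wins, so their winning probabilities sum to at least $1-\eta$.

In the profile that defines $P(i,p)$, apply (\ref{eq:pay}) with $\delta=\omega_j$ to each neighbor $j$ of $i$. Multiplying by $\omega_i$ and summing gives
\[
Rk\,\frac{Q(Q+1)}2\ \ge\ \sum_{i\in H}\sum_{p=1}^Q\omega_iP(i,p)\ \ge\ (1-\eta)\,Q^2\,\frac\alpha2 .
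\]
Letting $L\to\infty$ and then $Q\to\infty$ yields $R\ge\alpha/k$.
\end{proof}

\medskip
By Theorems \ref{th:general} and \ref{th:min}, the same mechanism has $\nu$-frugality ratio at most $(k+1)\alpha/k$ in a unit auction, and at most $\beta\alpha/k$ in a standard one. We conclude by showing that no mechanism can reduce the extra factor to an absolute constant.

\medskip
\begin{theorem}\label{th:sep}
For every positive integer $g$, there is a $k$-flow auction with $k=2g^3+3$ in which every truthful mechanism has $\nu$-frugality ratio at least $\frac g{20}\cdot\frac\alpha k$.
\end{theorem}
\medskip

\begin{proof}
(a) {\it The network.} Let $h=g^2$, and let $\ell$ be a large integer. Take nodes $o_0,\ldots,o_g$, four parallel arcs from $s$ to $o_0$, and four from $o_g$ to $t$. {\it Stage} $i$ consists of two copies of the following {\it chain}, which runs from $u_0=o_{i-1}$ to $u_h=o_i$.

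A chain has {\it layers} $j=1,\ldots,h$. Layer $j$ has nodes $u_j,v_j,p_j,q_j,w_j$, and we put $w_{h+1}=t$. Its arcs are of three kinds.
\begin{itemize}
\item The {\it outer} arcs are $u_{j-1}u_j$, $sp_j$, $q_jw_{j+1}$, $j-1$ copies of $w_jw_{j+1}$, and the $\ell$ arcs of a path from $u_{j-1}$ to $v_j$. This path is called a {\it block}.
\item The {\it straight} arcs are $v_ju_j$ and $p_jq_j$.
\item The {\it crossed} arcs are $v_jq_j$, $p_jw_j$ and $w_ju_j$.
\end{itemize}
The eight arcs $so_0$ and $o_gt$ also count as outer. The network is acyclic. Exactly $2gh+4=k+1$ arcs leave $s$, and the same number enter $t$.

Let $e,e'$ be block arcs in the two different chains of one stage. Consider the cut whose source side consists of $s$, $o_0$, all earlier stages, and, in these two chains, the earlier layers and the block nodes that precede $e$ and $e'$. The arcs that leave it are $e$, $e'$, two arcs of the form $u_{j-1}u_j$, and, for each of the $2g$ chains, $h$ arcs that enter nodes $p_j$ or $w_j$. This makes $k+1$ arcs. Hence every feasible set contains $e$ or $e'$.

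These cuts, together with the cuts at $s$ and at $t$, contain all outer arcs. So every $(k+1)$-solution contains all outer arcs. By flow conservation, in each layer it uses either exactly the straight arcs or exactly the crossed arcs. Every such choice is a $(k+1)$-solution.

(b) {\it The eigenvalue.} Let $J$ be a $(k+1)$-solution. Within $J$, every block is reachable from the start of its chain. A block in a straight layer reaches the end of the chain. So does a block in a crossed layer $j$ if some later layer $j'$ of the chain is crossed, by the path $v_j,q_j,w_{j+1},\ldots,w_{j'},u_{j'}$.

Call an arc {\it special} if it is not a block arc, or if it lies in the last crossed layer of its chain. Two nonspecial arcs in different stages lie on a common $s$--$t$ path of $J$. Deleting that path leaves a $k$-solution, so the two arcs are not adjacent in $H_J$.

Thus $H_J$ is contained in the union of two graphs. The first consists of disjoint cliques of size $2h\ell$, one for each stage. The second consists of all pairs that contain a special arc. As $\ell\to\infty$ with $g$ fixed, its number of edges is at most
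\[
(2g\ell+O(1))(2gh\ell+O(1))=(4+o(1))h^2\ell^2 .
\]
A graph with $E$ edges has eigenvalues at most $\sqrt{2E}$. Hence, for large $\ell$,
\[
\alpha\le(2+\sqrt8+o(1))h\ell\le5h\ell .
\]

(c) {\it The benchmark.} Give cost $1$ to all arcs $p_jw_j$, to one fixed arc $so_0$, and to one fixed arc $o_gt$. In each stage, {\it mark} one block arc and give it cost $1$. All other costs are $0$. We claim that $\nu\le2k$ for every choice of marks.

Start with the $(k+1)$-solution in which all layers are straight. Remove the path that uses the two costly end arcs and all blocks of the marked chains. This leaves a $k$-solution $S$ of cost $0$. Let $T$ be the $(k+1)$-solution that is crossed exactly in the marked layers.

Define potentials by $\pi(s)=0$ and $\pi(t)=2$. In a chain marked in layer $l$, put $\pi(p_l)=0$, and put $\pi=2$ at $q_l$, at all $w_j$ with $j>l$, and at the nodes of the marked block that follow the marked arc, including $v_l$. Put $\pi=1$ at all other nodes. Let $\Delta_e$ be the increase of $\pi$ along the arc $e$.

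The only arcs with $\Delta_e<0$ are $v_lu_l$ and $w_ju_j$, $j>l$, in the marked chains, and they are not in $S$. Outside $S$, the only arcs with $\Delta_e>0$ are the two costly end arcs, the marked arcs, and the arcs $p_jw_j$, $j\ge l$, in the marked chains. All of these have $\Delta_e=c_e=1$. Every other arc of $T\setminus S$ has $\Delta_e=c_e=0$.

Put $z_e=\Delta_e$ on $S$ and $z_e=c_e$ elsewhere. Then (\ref{eq:b1}) holds, and $z_e\ge\Delta_e$ on all arcs, with equality on $S\cup T$. So $z(S)=\phi^{\bz}(k)=2k$ and $\phi^{\bz}(k+1)=2(k+1)$. By Proposition \ref{pr:third}, $\bz$ is an equilibrium, which proves the claim.

(d) {\it The payment.} Choose the marks independently and uniformly, and condition on all of them except the one in stage $i$. Let $e,e'$ be block arcs in the two different chains of that stage. If both bid $1$, then at least one of them wins, by (a). Apply (\ref{eq:pay}) with $\delta=Q=1$. It shows that the expected payment to $e'$ when $e$ is marked, plus the expected payment to $e$ when $e'$ is marked, is at least $1$.

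There are $(h\ell)^2$ such pairs and $2h\ell$ possible marks. So the block arcs of stage $i$ receive at least $h\ell/2$ on average. Summing over the stages, some choice of marks has expected total payment at least $gh\ell/2$. By (b) and (c), the $\nu$-frugality ratio is at least $gh\ell/(4k)\ge g\alpha/(20k)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ah} {\sc I. Adler and D. S. Hochbaum}, {\it Benchmark problems for totally unimodular set system auction}, arXiv:1102.3499, 2011.

\bibitem{at} {\sc A. Archer and \'E. Tardos}, {\it Frugal path mechanisms}, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2002.

\bibitem{bt} {\sc S. Baum and L. E. Trotter, Jr.}, {\it Integer rounding and polyhedral decomposition for totally unimodular systems}, in Optimization and Operations Research, Springer, 1978.

\bibitem{cegp} {\sc N. Chen, E. Elkind, N. Gravin, and F. Petrov}, {\it Frugal mechanism design via spectral techniques}, in Proc. IEEE Symposium on Foundations of Computer Science, 2010; arXiv:0912.3403.

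\bibitem{ck} {\sc N. Chen and A. R. Karlin}, {\it Cheap labor can be expensive}, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2007.

\bibitem{egg} {\sc E. Elkind, L. A. Goldberg, and P. W. Goldberg}, {\it Frugality ratios and improved truthful mechanisms for vertex cover}, in Proc. ACM Conference on Electronic Commerce, 2007; arXiv:cs/0606044.

\bibitem{gc} {\sc N. Gravin and N. Chen}, {\it A note on $k$-shortest paths problem}, J. Graph Theory, 67 (2011).

\bibitem{kkt} {\sc A. R. Karlin, D. Kempe, and T. Tamir}, {\it Beyond VCG: frugality of truthful mechanisms}, in Proc. IEEE Symposium on Foundations of Computer Science, 2005.

\bibitem{ksm} {\sc D. Kempe, M. Salek, and C. Moore}, {\it Frugal and truthful auctions for vertex covers, flows, and cuts}, in Proc. IEEE Symposium on Foundations of Computer Science, 2010; full version, arXiv:0912.3310.

\bibitem{lrtw} {\sc H. Lin, T. Roughgarden, \'E. Tardos, and A. Walkover}, {\it Stronger bounds on Braess's paradox and the maximum latency of selfish routing}, SIAM J. Discrete Math., 25 (2011), pp.~1667--1686.

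\bibitem{min} {\sc G. J. Minty}, {\it On the axiomatic foundations of the theories of directed linear graphs, electrical networks and network-programming}, J. Math. Mech., 15 (1966).

\bibitem{roc} {\sc R. T. Rockafellar}, {\it The elementary vectors of a subspace of $R^N$}, in Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969.

\bibitem{rou} {\sc T. Roughgarden}, {\it On the severity of Braess's paradox: designing networks for selfish users is hard}, J. Comput. System Sci., 72 (2006).

\bibitem{sch} {\sc A. Schrijver}, {\it Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{tal} {\sc K. Talwar}, {\it The price of truth: frugality in truthful mechanisms}, in Proc. Symposium on Theoretical Aspects of Computer Science, 2003.

\end{thebibliography}

\end{document}
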